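# Exact Algorithms for Intermediate Dataset Storage in Tree-Structure and Bounded-Width Dataflows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intermediate dataset storage (IDS) problem asks which datasets of a dataflow to keep, and which to recompute on demand, so as to minimize the total cost. Cheng, Zhu and Zhu solved it in $O(n^3)$ time for a pipeline of $n$ datasets with unit usage frequencies. We remove the restriction to pipelines. With unit frequencies, we solve the problem in $O(n^3)$ time on all series-parallel dataflows, and in $g(k)\,n^{O(2^k)}$ time, for a computable function $g$, on dataflows of treewidth $k$. Under the Exponential Time Hypothesis, this exponent cannot be reduced to $o(2^k)$. With arbitrary frequencies, we solve the problem in $O(n\log n)$ arithmetic operations on arbitrarily oriented trees, which is optimal for algebraic computation trees, and we show that it is NP-hard on series-parallel dataflows.

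## 1 Introduction

A dataflow running in a cloud produces datasets that may be requested again later. Keeping a dataset incurs a storage charge. Deleting it incurs a computation charge at each request, and this charge also covers the deleted predecessors needed to rebuild it. The IDS problem asks for the cheapest way to divide the datasets between these two options.

Yuan *et al.* [1] gave an $O(n^4)$-time algorithm for pipelines and reported an $O(n^9)$-time algorithm for dataflows with parallel branches. Cheng, Zhu and Zhu improved the bound for pipelines to $O(n^3)$ [2], and later to $O(n^2)$ [3]. In [2] they left non-linear structures for future work.

Stronger bounds for special structures are known under other names. A pipeline is an instance of the Wagner–Whitin lot-sizing model, with stored datasets as production periods, and so it can be solved in linear time [4–6]. A tree directed away from its root gives a facility location problem, and Shah and Farach-Colton [7] solve facility location on trees in $O(n\log n)$ time. In these models, each demand is served along a single path. This fails when branches join, because a dataset then needs all of its inputs.

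The closest work on general graphs concerns the undirected critical node problem, in which vertices are removed to minimize the number of connected pairs. It is solvable in $n^{O(k)}$ time for treewidth $k$ [8] and in $n^{O(2^k)}$ time for clique-width $k$ [9].

This paper treats dataflows that both split and join. We prove the following.

1. **Unit frequencies, as in [2].** Given a decomposition called a layout of width $r$, IDS can be solved in $(r+1)^{O(r)}n^{3r}$ time (Theorem 2). Series-parallel dataflows have width one, so the cubic bound of [2] holds for all of them. Dataflows of treewidth $k$ can be solved in $g(k)\,n^{O(2^k)}$ time.
2. **The order of the exponent is optimal.** Under the Exponential Time Hypothesis (ETH), no algorithm takes $g(k)\,n^{o(2^k)}$ time, even with unit frequencies and even if the dataflow consists of disjoint pipelines and $k$ further datasets (Theorem 5). This contrasts with the exponent $O(k)$ of the undirected problem.
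3. **Arbitrary frequencies.** Every oriented tree can be solved in $O(n\log n)$ arithmetic operations (Theorem 3), which is optimal for algebraic computation trees (Theorem 4). Series-parallel dataflows become NP-hard (Theorem 6).

All statements concern the cost (2-1) below, which charges each necessary recomputation once per request. We neither use nor analyze the $O(n^9)$-time algorithm of [1]. For pipelines alone, the known linear bound is already optimal.

Our width is a directed variant of boolean-width [10], without the logarithm. Keeping vertex counts for each boundary type follows [8, 9], and keeping piecewise linear functions in search trees follows [7].

Section 2 defines the problem. Section 3 develops the layout model, and Section 4 gives the resulting algorithm. Section 5 treats trees, Section 6 proves the lower bounds, and Section 7 concludes.

## 2 The IDS Problem

**Definition 1.** A *dataflow* is a directed acyclic graph $F=(D,E)$ with $n=|D|$ datasets. An arc $u\to w$ means that $u$ is an input of the task producing $w$. Each dataset $u$ has a storage cost $x(u)\ge0$, a computation cost $y(u)\ge0$ and a usage frequency $f(u)\ge0$. The dataflow is *uniform* if $f\equiv1$.

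**Definition 2.** A *strategy* is a set $S\subseteq D$ of stored datasets. The other datasets are *deleted*. We write $u\leadsto w$ if there is a directed path from $u$ to $w$, possibly of length zero, all of whose datasets are deleted.

Rebuilding a deleted dataset $w$ requires running the task of each $u$ with $u\leadsto w$. Hence

$$Cost(S)=\sum_{u\in S}x(u)+\sum_{(u,w):\,u\leadsto w}y(u)f(w).\tag{2-1}$$

The IDS problem is the following.

**Input:** a dataflow $F$ with $x,y,f$.
**Output:** a strategy $S$.
**Objective:** minimize $Cost(S)$.

Storing an additional dataset never increases the second sum in (2-1). An initial dataset, which is always available, is therefore modeled by $x=0$. On a uniform pipeline, this is exactly the problem of [2]. Arithmetic operations and comparisons take unit time.

For a uniform dataflow, define the *charge* of $u$ to be $x(u)$ if $u$ is stored, and $y(u)\,|\{w:u\leadsto w\}|$ otherwise. The charges sum to $Cost(S)$.

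**Definition 3.** A dataflow has *tree structure* if its underlying undirected graph is a tree. Its *treewidth* is that of the underlying graph. It is *series-parallel* if it belongs to either of the following classes.

- *Edge series-parallel* graphs have two terminals and are built from single arcs. Series composition identifies the sink of one graph with the source of another. Parallel composition identifies the two sources and the two sinks.
- *Vertex series-parallel* graphs are built from single datasets. Parallel composition is disjoint union. Series composition is disjoint union together with all arcs from the sinks of the first graph to the sources of the second.

Decompositions of both kinds can be found in linear time [11]. The second class includes all-to-all exchanges between stages and has unbounded treewidth.

## 3 Layout Model for the IDS Problem

In Sections 3 and 4 the dataflow is uniform.

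### 3.1 Layouts and Signatures

Write $\overline X=D\setminus X$, and let $N(U)$ be the set of out-neighbors of members of $U$.

**Definition 4.** The family of *entry sets* of $X\subseteq D$ is

$$\mathcal E(X)=\{N(U)\cap X: U\subseteq\overline X\}.$$

This family contains $\emptyset$ and is closed under union. Also,

$$X'\subseteq X,\quad Q\in\mathcal E(X)\quad\Longrightarrow\quad Q\cap X'\in\mathcal E(X').\tag{3-1}$$

**Definition 5.** A *layout* is a rooted binary tree whose leaves are the datasets. We identify a node with the set of leaves below it. For $r\ge1$, the layout has *width $r$* if $|\mathcal E(X)|\le r+1$ and $|\mathcal E(\overline X)|\le r+1$ for every node $X$.

**Definition 6.** A *signature* of $X$ is a pair of maps

$$\tau:\mathcal E(X)\to\mathcal E(\overline X),\qquad \nu:\mathcal E(X)\to\{0,\dots,|X|\},$$

with $\tau(\emptyset)=\emptyset$ and $\nu(\emptyset)=0$.

Given a strategy $S$, let $R_X(Q)$ be the set of datasets reachable from $Q\setminus S$ by paths inside $X\setminus S$. The signature $\sigma_X(S)$ *induced* by $S$ is given by

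$$\tau(Q)=N(R_X(Q))\cap\overline X,\qquad \nu(Q)=|R_X(Q)|.$$

It depends only on $S\cap X$.

**Definition 7.** Let $\sigma_i=(\tau_i,\nu_i)$, $i=1,2$, be signatures of disjoint sets $X_1,X_2$, and let $X=X_1\cup X_2$. Their *composition* $\sigma_1\oplus\sigma_2=(\tau,\nu)$ is defined as follows. For $Q\in\mathcal E(X)$, start with $Q_i=Q\cap X_i$ and repeat the simultaneous updates

$$Q_1\leftarrow Q_1\cup(\tau_2(Q_2)\cap X_1),\qquad Q_2\leftarrow Q_2\cup(\tau_1(Q_1)\cap X_2)$$

until neither set changes. Then put

$$\tau(Q)=(\tau_1(Q_1)\cup\tau_2(Q_2))\cap\overline X,\qquad \nu(Q)=\nu_1(Q_1)+\nu_2(Q_2).$$

By (3-1), each $Q_i$ stays in $\mathcal E(X_i)$, and the result is a signature of $X$. Since the sets only grow, there are at most $|\mathcal E(X_1)|+|\mathcal E(X_2)|$ rounds.

**Definition 8.** Let $X$ be a layout node, let $S\subseteq X$, and let $\rho$ be a signature of $\overline X$. If $X=\{u\}$ and $\rho=(\tau,\nu)$, put

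$$val_X(S,\rho)=\begin{cases}x(u),&u\in S,\\ y(u)\bigl(1+\nu(N(\{u\}))\bigr),&u\notin S.\end{cases}\tag{3-2}$$

If $X$ has children $X_1,X_2$, put $S_i=S\cap X_i$ and

$$val_X(S,\rho)=val_{X_1}\bigl(S_1,\rho\oplus\sigma_{X_2}(S_2)\bigr)+val_{X_2}\bigl(S_2,\rho\oplus\sigma_{X_1}(S_1)\bigr).\tag{3-3}$$

Finally, let $M_X[\sigma,\rho]$ be the minimum of $val_X(S,\rho)$ over all $S\subseteq X$ with $\sigma_X(S)=\sigma$, or $\infty$ if there is no such $S$.

### 3.2 Properties of the Model

**Lemma 1.** *Tree-structure and series-parallel dataflows have layouts of width one. A dataflow of treewidth $k$ has a layout of width $2^{k+1}-1$. These layouts can be read off the tree or the corresponding decomposition in linear time.*

*Proof.* Suppose the arcs from $\overline X$ to $X$ form a union of $j$ products $P_i\times Q_i$. Every entry set of $X$ is then a union of some of the $Q_i$, so $|\mathcal E(X)|\le2^j$. In particular, this holds if $j$ datasets meet all these arcs. Leaves therefore satisfy all the required bounds. Empty sets are skipped in the constructions below.

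*Trees.* Root the underlying tree. To lay out the subtree of $u$, start with $\{u\}$ and join the layouts of the child subtrees one at a time. For every set so formed, all arcs entering or leaving it are incident with $u$.

*Edge series-parallel graphs.* We lay out the non-terminal datasets of each graph in the decomposition. All arcs entering this set start at the source terminal, and all arcs leaving it end at the sink terminal. For a parallel composition, join the two layouts. For a series composition at $m$, join the first layout with $\{m\}$, and then join the result with the second layout. Arcs entering the intermediate set start at the source terminal, and arcs leaving it start at $m$. At the end, add the two terminals one at a time. The last two sets have complements of size at most one.

*Vertex series-parallel graphs.* Use the decomposition tree. A node $X$ receives outside arcs only at the first later series composition in which it lies in the second operand. These arcs form a single product, whose set of heads is the set of sources of $X$. Outgoing arcs are symmetric.

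*Treewidth $k$.* Root the tree decomposition and assign each dataset to the highest bag containing it. Let $D_t$ be the set of datasets assigned to bag $t$ or to its descendants. Lay out $D_t$ by joining, one at a time, the sets $D_c$ for the children $c$ of $t$ and the datasets assigned to $t$. Every neighbor of $D_c$ outside $D_c$ lies in bag $t$. Hence this bag, which has at most $k+1$ members, meets all arcs entering or leaving any of the sets formed. $\square$

**Lemma 2.** *For every strategy $S$ and all disjoint $X_1,X_2$,*

$$\sigma_{X_1\cup X_2}(S)=\sigma_{X_1}(S)\oplus\sigma_{X_2}(S).$$

*Proof.* Let $X=X_1\cup X_2$, and run Definition 7 on $Q\in\mathcal E(X)$. We claim that every member of $Q_i$ always belongs to $Q\cup N(R_X(Q))$. This holds initially. Whenever it holds, we have $R_{X_i}(Q_i)\subseteq R_X(Q)$, and so the next update preserves it.

At termination, let $R'=R_{X_1}(Q_1)\cup R_{X_2}(Q_2)$. Then $Q\setminus S\subseteq R'\subseteq R_X(Q)$. Consider an arc from $R'$ to some $w\in X\setminus S$. If both ends lie in the same $X_i$, then $w\in R'$ by the definition of $R_{X_i}$. Otherwise $w\in Q_1\cup Q_2$ by the stopping condition, and again $w\in R'$.

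Thus $R'=R_X(Q)$. The union defining $R'$ is disjoint, so both formulas of Definition 7 give the induced values. $\square$

**Theorem 1.** *Let $\rho_0$ be the unique signature of $\emptyset$. The minimum cost of $F$ is $\min_\sigma M_D[\sigma,\rho_0]$. For a node $X$ with children $X_1,X_2$,*

$$M_X[\sigma,\rho]=\min_{\sigma_1\oplus\sigma_2=\sigma}\Bigl(M_{X_1}[\sigma_1,\rho\oplus\sigma_2]+M_{X_2}[\sigma_2,\rho\oplus\sigma_1]\Bigr).\tag{3-4}$$

*Proof.* Fix $S\subseteq D$. We show by induction that $val_X(S\cap X,\sigma_{\overline X}(S))$ is the total charge of the datasets in $X$.

A deleted dataset $u$ reaches exactly itself and $R_{D\setminus\{u\}}(N(\{u\}))$, so (3-2) gives the claim at a leaf. At an internal node, Lemma 2 gives $\sigma_{\overline X}(S)\oplus\sigma_{X_2}(S)=\sigma_{\overline{X_1}}(S)$, and symmetrically for $X_2$. The claim then follows from (3-3). At the root it says that $val_D(S,\rho_0)=Cost(S)$, which proves the first assertion.

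For (3-4), group the sets $S\subseteq X$ by their signatures $\sigma_1,\sigma_2$ on the two children. By Lemma 2, their signature on $X$ is $\sigma_1\oplus\sigma_2$. Within a group, $S_1$ and $S_2$ can be chosen independently, and each term of (3-3) depends on only one of them. $\square$

## 4 Algorithm for the IDS Problem Based on a Layout

Theorem 1 gives the following algorithm.

> **Algorithm 1.**
> **Input:** a uniform dataflow and a layout.
> **Output:** an optimal strategy.
>
> 1. List $\mathcal E(X)$ and $\mathcal E(\overline X)$ for every node $X$. Initialize all entries of $M$ to $\infty$.
> 2. At each leaf, fill the table from (3-2), trying both choices.
> 3. Visit the internal nodes from the bottom up. At $X$, enumerate all triples $(\sigma_1,\sigma_2,\rho)$ of signatures of $X_1,X_2,\overline X$. Update $M_X[\sigma_1\oplus\sigma_2,\rho]$ by (3-4), recording the best pair.
> 4. Follow the recorded pairs from a minimum entry at the root down to the leaves, and return the choices made there.

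**Theorem 2.** *Given a uniform dataflow and a layout of width $r$, Algorithm 1 finds an optimal strategy in $(r+1)^{O(r)}n^{3r}$ time.*

*Proof.* Correctness follows from Theorem 1.

To list $\mathcal E(X)$, start with $\{\emptyset\}$. For each $u\notin X$, add the unions of the current members with $N(\{u\})\cap X$, and discard duplicates. Treat $\overline X$ in the same way. Then number the entry sets, and tabulate the unions and restrictions required by Definition 7. Over all nodes, this takes $O(r^3n^3)$ time. Each composition afterwards takes time polynomial in $r$.

Each set $Y$ considered has at most $((r+1)(|Y|+1))^r$ signatures. A node whose children have sizes $n_1,n_2$ therefore has at most

$$(r+1)^{3r}(8n\,n_1n_2)^r$$

triples. This expression also bounds the sizes of its table and its children's tables. Every pair of leaves is separated at exactly one node, so $\sum n_1n_2=\binom n2$, and hence $\sum(n_1n_2)^r\le n^{2r}$. The time bound follows. $\square$

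**Corollary 1.** *For uniform dataflows, IDS can be solved in $O(n^3)$ time if the dataflow is series-parallel. It can be solved in $g(k)\,n^{3(2^{k+1}-1)}$ time if the treewidth is $k$, where $g$ is computable. No decomposition needs to be supplied.*

*Proof.* Compute a series-parallel decomposition in linear time [11], or a tree decomposition of width $k$ in $2^{O(k^3)}n$ time [12]. Then apply Lemma 1 and Theorem 2. $\square$

## 5 A Faster Algorithm for Tree-Structure Dataflows

We now allow arbitrary frequencies. Root the underlying tree anywhere, and let $D_u$ be the subtree of $u$. Call $u$ *forward* if it is the root or if its parent arc points to $u$. Otherwise call it *backward*.

A *chain* is the graph of a convex piecewise linear function on a closed bounded interval, possibly a single point. Consecutive segments have strictly increasing slopes. For a chain $H$, put

$$h_H(a)=\min\{c+am:(m,c)\in H\},\qquad a\in\mathbb R.$$

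This concave function determines $H$, and its breakpoints are the negated slopes of $H$.

The *sum* of chains is the lower boundary of their Minkowski sum. It is obtained by adding their left endpoints and merging their segments by slope, combining segments of equal slope. Summing chains adds their functions $h$. The empty sum is the point $(0,0)$.

**Definition 9.** Consider a strategy on $D_u$, and let $c$ be its cost within $D_u$. Its *mass* $m$ is $\sum_{w:\,u\leadsto w}f(w)$ if $u$ is forward, and $\sum_{w:\,w\leadsto u}y(w)$ if $u$ is backward, with both sums taken within $D_u$. Let $H_u$ be the lower convex hull of the points $(m,c)$ of all strategies on $D_u$.

Reversing all arcs and exchanging $y$ with $f$ preserves (2-1). It therefore suffices to describe the step for a forward dataset $u$. Define:

- $J$, the sum of the chains $H_v$ of the forward children, translated by $(f(u),0)$;
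- $I$, the sum of the chains $H_v$ of the backward children, translated by $(y(u),0)$;
- $z=x(u)+\sum_v h_{H_v}(0)$, summed over all children.

**Lemma 3.** *$H_u$ is the lower convex hull of $(0,z)$ and the points $(B,\,c+h_I(B))$, where $(B,c)$ ranges over the vertices of $J$.*

*Proof.* If $u$ is stored, the mass is zero and the least cost is $z$.

Suppose $u$ is deleted. Let $A$ be $y(u)$ plus the masses of the backward children, and let $c'$ be their total cost. Let $B$ be $f(u)$ plus the masses of the forward children, and let $c$ be their total cost. Paths containing $u$ contribute $AB$ to (2-1), and every other path lies in a single child subtree. So the strategy has mass $B$ and cost $c+c'+AB$.

Minimizing over the backward children gives cost $c+h_I(B)$. For every real $a$, the function $(B,c)\mapsto c+h_I(B)+aB$ is concave, and it is increasing in $c$. Its minimum over the choices in the forward children is therefore attained at a vertex of $J$, and every vertex of $J$ is such a choice. Thus the two hulls in the statement have the same function $h$. $\square$

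The chain $I$ changes the heights of the vertices of $J$ but contributes no vertices of its own. This lets us pay for the step with the segments of $I$.

**Theorem 3.** *For a tree-structure dataflow with arbitrary nonnegative frequencies, an optimal strategy can be found in $O(n\log n)$ arithmetic operations.*

*Proof.* We compute the chains from the bottom up, consuming those of the children.

*Representation.* Store a chain as its left endpoint and an AVL tree of its segments in left-to-right order. A segment has a horizontal length and a slope. Each tree node also holds the total length and rise of its subtree, and a pending slope increment.

In $O(\log n)$ time we can locate a segment by abscissa, obtain its endpoints, insert or delete it, or add a constant to the slopes in a range. These operations also work while the polygonal line is temporarily nonconvex. On a convex chain we can also search by slope, and so evaluate $h$.

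*Sums.* Two AVL trees of sizes $1\le p\le q$ can be united in $O(p\log(1+q/p))$ time by the split-and-join algorithm [13]. Pushing increments down, recomputing totals and combining equal slopes add constant time per visited node. A sum therefore costs $O\bigl(1+\log\binom{p+q}{p}\bigr)$.

By Lemma 3, each dataset adds at most one segment. Summing chains built from disjoint sets of $n_1$ and $n_2$ datasets thus costs $O\bigl(1+\log\binom{n_1+n_2}{n_1}\bigr)$. Over the whole computation, these logarithms telescope to at most $\log n!$. All sums together take $O(n\log n)$ time.

*Applying Lemma 3.* Suppose $I$ has $p$ segments.

1. List the pieces of $h_I$. Mark the at most $2p$ closed segments of $J$ whose intervals contain a breakpoint of $h_I$.
2. On each maximal run of unmarked segments, $h_I$ is affine. Add its slope to the whole run. To a marked segment over $[B,B']$, add the slope $(h_I(B')-h_I(B))/(B'-B)$. Raise the left endpoint, whose abscissa is $f(u)$, by $h_I(f(u))$. The vertices are now the points $(B,c+h_I(B))$.
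3. If $f(u)>0$, prepend a segment from $(0,z)$. If $f(u)=0$, use the lower of $(0,z)$ and the current left endpoint as the left endpoint, keeping the other vertices fixed.
4. The slopes can fail to increase only at the ends of marked segments and at the right end of the first segment. Put these vertices on a work list. Repeatedly take a vertex off the list. If it is still an interior vertex and the slope does not increase there, replace its two segments by their chord, and put the ends of the chord on the list.

Step 4 removes only points that lie on or above a chord, so it preserves the lower hull. When it ends, the slopes increase strictly, and the result is $H_u$.

If step 4 removes $d$ vertices, the four steps take $O((1+p+d)\log n)$ time. The $p$ segments of $I$ are then discarded, and each removal destroys one more segment. Only step 3 creates segments, at most $n$ in total. Hence $\sum(p+d)\le n$, and these steps take $O(n\log n)$ time overall.

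*Recovering a strategy.* Log all memory changes, and undo them in reverse order. This visits parents before children and makes $H_u$, $I$ and $J$ available at each $u$, within the same time bound.

Each $u$ receives a number $a$ and must supply a strategy on $D_u$ minimizing $c+am$. The root receives $0$. Choose a vertex of $H_u$ attaining $h_{H_u}(a)$. If it is $(0,z)$, store $u$ and send $0$ to every child.

Otherwise, delete $u$. Take the corresponding vertex $(B,c)$ of $J$, and a vertex $(A,c')$ of $I$ attaining $h_I(B)$. From the slopes adjacent to $(B,c)$, choose $a'$ such that this vertex alone attains $h_J(a')$. Each summand of $J$ then has a unique minimizer for $a'$, and these minimizers, together with the translation, add up to $(B,c)$. Send $a'$ to the forward children. Treat $(A,c')$ and the backward children in the same way.

The resulting strategy realizes the chosen vertex of $H_u$. The extra work is $O(\log n)$ per dataset. $\square$

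## 6 Lower Bounds

### 6.1 Tree-Structure Dataflows

**Theorem 4.** *In the algebraic computation tree model, IDS requires $\Omega(n\log n)$ operations, even on uniform tree-structure dataflows.*

*Proof.* Ben-Or [14] proved that deciding membership in a subset of $\mathbb R^m$ with $C$ connected components requires $\Omega(\log C)-O(m)$ operations. Testing whether $(a_1,\dots,a_m)$ is a permutation of $(1,\dots,m)$ therefore requires $\Omega(m\log m)$ operations.

Let $K=m(m+1)/2$. In linear time, check that all $a_i\ge0$, that $\sum a_i=K$, and that $\sum a_i^2=\sum i^2$. Reject if a check fails. Otherwise build a star with:

- $m$ input leaves, the $i$th having $y=1$ and $x=a_i+2$;
- a center with $y=0$ and $x=2K+2m+1$;
- $m$ output leaves, the $j$th having $y=0$ and $x=j$.

Storing exactly the leaves costs $2K+2m$, so every optimal strategy deletes the center. Let $a_{(1)}\le\dots\le a_{(m)}$ be the sorted values, and put $\Delta_\ell=\sum_{i\le\ell}(a_{(i)}-i)$. The least cost with the center deleted and exactly $\ell$ input leaves stored is

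$$2m+\sum_{i\le\ell}a_{(i)}+\sum_{j=1}^m\min(j,m-\ell)=2m+K+\Delta_\ell.$$

So the optimum is at least $2m+K$ exactly when all $\Delta_\ell\ge0$. Since $\Delta_m=0$, summation by parts gives

$$0=\sum_i\bigl(a_{(i)}^2-i^2\bigr)=-\sum_{\ell=1}^{m-1}\Delta_\ell\bigl(a_{(\ell+1)}-a_{(\ell)}+1\bigr).$$

Hence all $\Delta_\ell\ge0$ exactly when all of them vanish, that is, when the input is a permutation. The cost of a returned strategy can be evaluated in linear time, which completes the reduction. $\square$

### 6.2 Dataflows of Bounded Treewidth

We show that $k$ datasets can carry $2^k-1$ independent numbers from one part of a dataflow to another. Let $\mathcal K$ be the family of nonempty subsets of $[k]=\{1,\dots,k\}$. For $T\in\mathcal K$ and $b\in\mathbb Z^{\mathcal K}$, put

$$\langle T,b\rangle=\sum_{U:\,U\cap T\ne\emptyset}b(U).$$

The next lemma is a standard form of inclusion–exclusion.

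**Lemma 4.** *For each $W\in\mathcal K$ there is a vector $\mu_W\in\{-1,0,1\}^{\mathcal K}$ such that $\langle T,\mu_W\rangle$ equals $1$ if $T=W$, and $0$ otherwise.*

*Proof.* For $U=([k]\setminus W)\cup V$ with $V\subseteq W$, put $\mu_W(U)=(-1)^{|V|+1}$. Put $\mu_W(U)=0$ for all other $U$. We may temporarily include $U=\emptyset$, since it meets no $T$.

As $W\neq\emptyset$, these values sum to zero. So $\langle T,\mu_W\rangle$ is minus their sum over the sets $U$ disjoint from $T$. This is zero if $T\not\subseteq W$. Otherwise it is $\sum_{V\subseteq W\setminus T}(-1)^{|V|}$, which has the stated value. $\square$

**Theorem 5.** *Unless ETH fails, IDS has no $g(k)\,n^{o(2^k)}$-time algorithm for any computable $g$. This holds even for uniform dataflows with polynomially bounded integer costs that become disjoint pipelines when $k$ given datasets are removed.*

*Proof.* In Multicolored Clique, the vertices of a graph are divided into $q$ classes, and we seek a clique with one vertex from each class. Under ETH, this problem has no $g(q)\,m^{o(q)}$-time algorithm on $m$-vertex graphs [15, Chapter 14].

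By adding classes consisting of one universal vertex, which at most doubles $q$, we may assume that $q=2^k-1\ge3$. Index the classes by $\mathcal K$. After adding isolated vertices, number the vertices of each class $0,\dots,N$, with $N\ge1$. We may assume that every two classes are joined by an edge, since otherwise the answer is no.

**The graph.** Create $k$ *hubs*, identified with $[k]$. For each $T\in\mathcal K$, create $N$ *selectors* of class $T$, each with an arc to every hub in $T$.

For each unordered pair of distinct classes $T,W$, create a *checker* as follows. Put

$$\beta(s,t)=-2s\mu_T-2t\mu_W,\qquad 0\le s,t\le N.$$

These vectors are distinct by Lemma 4. Choose a walk $b_0=0,b_1,\dots,b_L$ in $\mathbb Z^{\mathcal K}$ that visits all of them, where each step changes one coordinate by $\pm1$. Traversing the grid of pairs $(s,t)$ row by row, in alternating directions, gives such a walk with $L\le2q(N+1)^2$.

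The checker is the pipeline

$$p_1\to p'_1\to p_2\to p'_2\to\dots\to p_L\to p'_L.$$

If step $j$ increases coordinate $U$, add arcs from all hubs in $U$ to $p_j$. If it decreases coordinate $U$, add arcs from all hubs in $U$ to $p'_j$.

The graph is acyclic and has $n=O(q^3N^2)$ datasets. Removing the hubs leaves disjoint pipelines, some of which are single datasets.

**Positions.** A checker is in *position $i$*, for $0\le i\le L$, if its deleted datasets are exactly

$$p_1,\dots,p_i,\ p'_{i+1},\dots,p'_L.$$

These are precisely the sets of $L$ datasets of the checker with no two consecutive. Indeed, such a set contains one dataset from each pair $\{p_j,p'_j\}$, and choosing $p'_j$ forces $p'_{j+1}$.

For $V\in\mathcal K$, the *$V$-count* of a checker is the number of its deleted datasets that have an in-neighbor among the hubs in $V$. By construction,

$$(V\text{-count in position }i)=(V\text{-count in position }0)+\langle V,b_i\rangle.\tag{6-1}$$

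If $b_i=\beta(s,t)$, Lemma 4 shows that the last term is $-2s$ for $V=T$, is $-2t$ for $V=W$, and is zero for every other $V$.

Let $\lambda_T$ be $1+|T|$ plus the sum of the $T$-counts of all checkers in position $0$. Counts are nonnegative, and each of the $q-1$ checkers involving $T$ has a position that lowers its $T$-count by $2N$. Therefore

$$2N(q-1)\le\lambda_T\le n.$$

**The costs.** Put $P=n^2+2N^2+1$ and $G=(n+1)P$. Call position $i$ of the checker for $T,W$ *good* if $b_i=\beta(s,t)$ and vertex $s$ of class $T$ is adjacent to vertex $t$ of class $W$. Put $\gamma_i=s^2+t^2$ in that case, and $\gamma_i=P$ otherwise. Assign the following costs.

| Dataset | $y$ | $x$ |
|---|---|---|
| hub | $0$ | $n^2+1$ |
| $j$th selector of class $T$, $1\le j\le N$ | $1$ | $\lambda_T-(q-1)(2j-1)$ |
| $p_j$ | $2G$ | $3G-(\gamma_j-\gamma_{j-1})$ |
| $p'_j$ | $2G$ | $3G$ |

All costs are nonnegative integers of size $O(n^3)$. Under every strategy, the total charge of the selectors lies in $[0,n^2]$. Changing the choices at a hub, or within a checker, affects only its own charges and those of the selectors.

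**Structure of an optimal strategy.** We establish four properties in turn.

(a) *All hubs are deleted.* Deleting a stored hub saves $n^2+1$ and adds at most $n^2$.

(b) *No two consecutive datasets $u\to w$ of a checker are both deleted.* Otherwise, store $w$. This costs at most $3G+P<4G$. It removes the pairs $(w,w)$ and $(u,w)$ from (2-1), saving at least $4G$.

(c) *Every checker is in some position.* By (b), the charge of a checker is its total storage cost minus a saving of $x(u)-2G$ for each deleted $u$. With at most $L-1$ deletions, the saving is at most $(L-1)(G+P)$. Position $0$ saves $LG$, which is larger by $G-(L-1)P>n^2$. So there are $L$ deletions.

(d) *Every checker is in a good position.* Position $i$ saves $LG+\gamma_0-\gamma_i$. A good position exists, and moving to it from a position that is not good lowers the checker's charge by at least $P-2N^2>n^2$.

**The optimal cost.** Consider any strategy with all hubs deleted and all checkers in good positions. Let $t_{T,W}$ be the vertex of class $T$ chosen by the checker for $T,W$. By (6-1), a deleted selector of class $T$ has charge

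$$\lambda_T-2\sum_{W\ne T}t_{T,W}.$$

Suppose $t_T\in\{0,\dots,N\}$ selectors of this class are deleted. It is best to delete the first $t_T$, which saves $\lambda_Tt_T-(q-1)t_T^2$ in storage cost. Define the constant

$$\Theta=\sum_{u\text{ not a hub}}x(u)-\sum_{\text{checkers}}(LG+\gamma_0).$$

The total cost is then

$$\Theta+\sum_T\Bigl((q-1)t_T^2-2t_T\sum_{W\ne T}t_{T,W}+\sum_{W\ne T}t_{T,W}^2\Bigr)=\Theta+\sum_T\sum_{W\ne T}(t_T-t_{T,W})^2.$$

The optimum equals $\Theta$ exactly when the checkers can choose edges that agree on one vertex in every class, that is, when a multicolored clique exists.

The construction takes polynomial time. A $g(k)\,n^{o(2^k)}$-time algorithm would therefore solve Multicolored Clique in $g'(q)\,m^{o(q)}$ time, contradicting ETH. $\square$

These dataflows have explicit tree decompositions of width $k+1$, and hence layouts of width $2^{k+2}-1$. Under ETH, the exponents in Theorem 2 and in the treewidth bound of Corollary 1 therefore have optimal order of growth.

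### 6.3 Series-Parallel Dataflows with Arbitrary Frequencies

The last reduction uses the device behind the hardness of half-product minimization [16].

**Theorem 6.** *With nonnegative integer costs and frequencies written in binary, IDS is NP-hard on edge series-parallel dataflows.*

*Proof.* Take a Subset Sum instance with positive integers $w_1,\dots,w_m$ and target $K$. Create a pipeline $v_0\to\dots\to v_m$, and add a branch $v_{i-1}\to d_i\to v_i$ for each $i$. Put

$$y(d_i)=2w_i,\qquad f(d_i)=w_i,\qquad x(d_i)=w_i^2+2Kw_i.$$

Let $Z=\sum_i x(d_i)$, and put $y(v_i)=f(v_i)=0$ and $x(v_i)=Z+1$.

Storing exactly the $d_i$ costs $Z$, so no optimal strategy stores any $v_i$. If $C$ is the set of indices of the deleted $d_i$, the cost is

$$Z-\sum_{i\in C}(w_i^2+2Kw_i)+2\sum_{\substack{i,j\in C\\ i\le j}}w_iw_j=Z-K^2+\Bigl(\sum_{i\in C}w_i-K\Bigr)^2.$$

The optimum equals $Z-K^2$ exactly when the Subset Sum instance has a solution. $\square$

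## 7 Conclusions

With unit frequencies, the cubic bound for pipelines extends to all series-parallel dataflows, and IDS is polynomial for every fixed treewidth $k$. Under ETH, the exponent $O(2^k)$ has optimal order. With arbitrary frequencies, oriented trees have complexity $\Theta(n\log n)$ in the algebraic model, while treewidth two is already NP-hard. We leave open whether uniform series-parallel dataflows can be solved in $O(n^{3-\varepsilon})$ time for some $\varepsilon>0$.
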